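# Dimension-Free Repair of Generalized Differential Privacy and its Applications to Privacy Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized differential privacy (GDP), as formulated by Dixit, Jha and Thakurta, requires an algorithm to be $\alpha$-private on neighboring data sets outside an exceptional set of probability $\beta$. We ask how far such an algorithm can be from one that is private on all data sets. For every product distribution and every $\eta\in(0,1]$, we show that it is within expected total variation distance $O(e^{2\alpha}\beta/\eta)$ of a purely $(2\alpha+\eta)$-differentially private algorithm. The bound does not depend on the number of records, the size of the record universe, or the number of outputs. It extends to weakly correlated records.

The proof connects privacy to Plünnecke's theory of sumsets. Its main ingredient is a dimension-free inequality that bounds the distance of a function from the log-Lipschitz property by a violation score charged to vertices rather than edges.

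We also prove three lower bounds. The factor $2$ cannot be reduced, even when $\beta$ is exponentially small in the number of records. The rate $\beta/\eta$ is optimal when $\alpha\le\eta$. Finally, closeness in total variation cannot be strengthened to equality on most data sets, at any constant-factor loss in privacy.

## 1 Introduction

Suppose a curator receives an algorithm $\mathcal A$ from an outside party and audits it on data sets drawn from a distribution $\Pi$. She finds that for all but a $\beta$ fraction of the data sets, replacing any one record changes the output probabilities by at most a factor $e^\alpha$. This does not establish differential privacy [DMNS06], which concerns every data set. It does establish *generalized* differential privacy [BBG+11], in the form that Dixit, Jha and Thakurta [DJT12] adopted as the target of privacy testing.

Is $\mathcal A$ then a private algorithm with a rare bug? Or can it behave, on typical data, in a way that no private algorithm can imitate?

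There is reason to fear the second answer. GDP constrains only neighboring data sets outside the exceptional set $W$, and a small $W$ can disconnect the domain. The exact majority of $d$ uniform bits, for example, satisfies GDP with $\alpha=0$ and $\beta=O(1/\sqrt d)$. A hybrid argument over the records needs $\beta\ll 1/d$, and an audit needs about $1/\beta$ data sets to certify such a value. We therefore want a guarantee that stays meaningful when $\beta$ is a small constant and $d$ grows.

**Distance to privacy.** We measure the distance between two algorithms by the total variation distance between their outputs, averaged over $\Pi$. Our main theorem says that if $\Pi$ is a product distribution and $\mathcal A$ is $(\alpha,0,\beta)$-GDP, then some $(2\alpha+\eta)$-differentially private algorithm $\mathcal B$ satisfies
$$\mathop{\mathbb E}_{x\sim\Pi}\ d_{TV}\big(\mathcal A(x),\mathcal B(x)\big)\ \le\ 401\,e^{2\alpha}\,\frac{\beta}{\eta}.$$
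In particular, for every task, the success probabilities of $\mathcal A$ and $\mathcal B$ on data from $\Pi$ differ by at most this amount.

**The Lipschitz property and its connection to sumsets.** Privacy means that the logarithm of each output probability is a Lipschitz function of the data. The Lipschitz testers of [JR11, DJT12] are analyzed by counting violated edges and repairing one dimension at a time. Any argument that uses only the fraction of violated edges must lose a factor $d$: publishing the first record violates a $1/d$ fraction of the edges and is far from private.

GDP says more, namely that a small set of *vertices* covers all violated edges. To use this, we identify the domain with a group $\mathbb Z_q^d$. The neighborhood of a set $U$ is then a sumset $U+S$, where $S$ is the unit Hamming ball. Plünnecke's inequality says that if $U+S$ is not much larger than $U$, then some subset of $U$ grows slowly under repeated addition of $S$, however large $S$ is. This is a passage from one changed record to many, with no dependence on the dimension.

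### 1.1 Related Work

Lipschitz testing was introduced in [JR11] and linked to privacy testing in [DJT12, DJRT13]. Optimal testers were found in [CS13] for the uniform distribution and in [CDJS15] for product distributions. Gilbert and McMillan [GM18] study privacy testing from samples. Their work includes random differential privacy [HRW13], which bounds the probability of a violated edge.

The closest earlier result is the extension theorem of Borgs, Chayes, Smith and Zadik [BCSZ18]. It assumes that the privacy loss is at most $\alpha\, d_H(x,y)$ for *all pairs* $x,y$ outside $W$, and gives a $2\alpha$-private algorithm that agrees with $\mathcal A$ outside $W$. The tester of [DJT12] in fact checks such an all-pairs condition, at a cost polynomial in the number of outputs. GDP itself does not imply the condition, even for pairs at distance two (Section 5.3). On the hypercube, applying the dimension reduction of [CDJS15] to each output and then using [BCSZ18] gives the second row below, where $\Gamma$ is the output set.

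| Reference | Hypothesis outside $W$ | Distribution | Privacy obtained | Distance |
|---|---|---|---|---|
| [BCSZ18] | all pairs | any | $2\alpha$ | $\beta$ |
| [CDJS15] with [BCSZ18] | neighbors | product, on $\{0,1\}^d$ | $2\alpha$ | $O(d\,\lvert\Gamma\rvert\,\beta)$ |
| **This work** | neighbors | any product | $2\alpha+\eta$ | $O(e^{2\alpha}\beta/\eta)$ |

Our last step normalizes a family of log-Lipschitz functions, as in [MT07, BCSZ18]. We build these functions as distance-discounted upper envelopes. Fitzsimons [Fit26] uses such envelopes for query release and bounds their mass through the structure of a particular algorithm. For an arbitrary algorithm the envelope can be exponentially too large, and our task is to decide what to delete before taking it. Purification by post-processing [LWMW25] starts from approximate privacy on all data sets, at a cost that depends on the output space. A factor $2$ is known to be necessary for private selection with worst-case utility [LT19]; our lower bound holds for uniformly random data.

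From additive combinatorics we borrow two arguments. One is Plünnecke's separator lemma [Plü70] (see [Pet11, Lemma 3.3]). The other is Petridis's method of choosing an extremal subset and adding its translates one at a time [Pet12]. The separator lemma is a relative of the Lehman–Ron routing theorem [LR01], which [CS16] uses to bound vertex boundaries in monotonicity testing. For a continuous dimension-free relation between perimeter and transport distance, see [CF21]. Our reduction from product to uniform distributions follows [CDJS15].

### 1.2 Our Contributions

- **Dimension-free repair of GDP algorithms:** We prove the bound above and extend it to distributions with a log-Lipschitz density relative to a product distribution. (See Theorem 3.1.)
- **A vertex inequality for the Lipschitz property:** A nonnegative function with a small vertex violation score is $\ell_1$-close to a log-Lipschitz function, in any dimension. (See Lemma 3.3.)
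- **Applications:** We obtain a tester for pure privacy that executes $\mathcal A$ a number of times independent of $d$ and $\Gamma$. We also show that a function that is usually stable under one change is close to one that is usually stable under $r$ changes. (See Section 3.2.)
- **Lower bounds:** The factor $2$, the rate $\beta/\eta$ for $\alpha\le\eta$, and the perturbation of the outputs on typical data are all necessary. (See Section 5.)

### 1.3 Organization of the paper

Section 2 fixes the definitions. Section 3 derives the main theorem and its applications from two lemmas, which are proved in Section 4. Section 5 contains the lower bounds, and Section 6 discusses limitations and open problems.

## 2 Preliminaries

### 2.1 Privacy and Distance to Privacy

Data sets are elements of a product $\mathcal T=\mathcal X_1\times\dots\times\mathcal X_d$ of finite sets, with Hamming distance $d_H$. We write $x\sim y$ if $d_H(x,y)\le1$. Algorithms have a finite output set $\Gamma$, and $\mathcal A_o(x)=\Pr[\mathcal A(x)=o]$.

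**Definition 2.1 (Differential privacy [DMNS06]).** $\mathcal A$ is $\alpha$-*differentially private* ($\alpha$-DP) if $\mathcal A_o(x)\le e^\alpha\mathcal A_o(y)$ for all $o\in\Gamma$ and all $x\sim y$.

**Definition 2.2 (Generalized differential privacy [DJT12]).** $\mathcal A$ is $(\alpha,\gamma,\beta)$-*GDP* with respect to $\Pi$ if there is a set $W\subseteq\mathcal T$ with $\Pi(W)\le\beta$ such that
$$\Pr[\mathcal A(x)\in O]\le e^\alpha\Pr[\mathcal A(y)\in O]+\gamma$$
for all $O\subseteq\Gamma$ and all $x\sim y$ in $\mathcal T\setminus W$.

We work with $\gamma=0$, the case that the tester of [DJT12] certifies. Section 6 explains why this restriction is needed.

**Definition 2.3 (Distance to privacy).** Let
$$\mathrm{dist}_\Pi(\mathcal A,\mathcal B)=\frac12\sum_{x,o}\Pi(x)\,|\mathcal A_o(x)-\mathcal B_o(x)|.$$
This is also the total variation distance between the two joint laws of input and output. We write $\mathrm{dist}_\Pi(\mathcal A,\mathrm{DP}_b)$ for its minimum over all $b$-DP algorithms $\mathcal B$.

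### 2.2 Log-Lipschitz Functions and Lifts

Let $\|f\|=\sum_x|f(x)|$. A function $f:\mathcal T\to[0,\infty)$ is $a$-*log-Lipschitz* if $f(x)\le e^af(y)$ whenever $x\sim y$. Such a function is either identically zero or positive everywhere.

**Definition 2.4 (Vertex violation score).** For $f\ge0$ and $a\ge0$, let
$$VS_a(f)=\sum_x\ \max_{y\sim x}\ \big(e^{-a}f(y)-f(x)\big)_+ .$$

Each vertex is charged once, for its worst edge.

**Definition 2.5 (Smooth distribution).** $\Pi$ is $\lambda$-*smooth* if $\Pi=\phi\cdot\Pi_0$, where $\Pi_0$ is a product distribution and $\phi$ is $\lambda$-log-Lipschitz.

Product distributions are $0$-smooth. An Ising model on $\{\pm1\}^d$ with couplings $J_{ij}$ and arbitrary external fields is $\lambda$-smooth for $\lambda=2\max_i\sum_j|J_{ij}|$.

Call a surjection $\pi:\mathcal T'\to\mathcal T$ between two domains a *lift* if it has two properties:

1. $x'\sim y'$ implies $\pi(x')\sim\pi(y')$.
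2. For all $x\sim y$, uniformly random points $x'\in\pi^{-1}(x)$ and $y'\in\pi^{-1}(y)$ can be coupled so that always $x'\sim y'$.

The lifted distribution $\Pi'$ spreads the mass $\Pi(x)$ evenly over $\pi^{-1}(x)$.

**Claim 2.6 (Lifting).** *If $\mathcal A$ is $(\alpha,0,\beta)$-GDP with respect to $\Pi$, then so is $\mathcal A\circ\pi$ with respect to $\Pi'$. For every $\mathcal A$ and $b$, $\mathrm{dist}_\Pi(\mathcal A,\mathrm{DP}_b)\le\mathrm{dist}_{\Pi'}(\mathcal A\circ\pi,\mathrm{DP}_b)$.*

*Proof.* For the first statement use the exceptional set $\pi^{-1}(W)$. For the second, given a $b$-DP algorithm $\mathcal B'$ on $\mathcal T'$, let $\mathcal B(x)$ run $\mathcal B'$ on a uniform point of $\pi^{-1}(x)$. Property 2 shows that $\mathcal B$ is $b$-DP. Convexity of total variation gives $\mathrm{dist}_\Pi(\mathcal A,\mathcal B)\le\mathrm{dist}_{\Pi'}(\mathcal A\circ\pi,\mathcal B')$. ∎

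## 3 Repair of Generalized Differential Privacy

**Theorem 3.1 (Dimension-free repair).** *Let $\alpha,\lambda\ge0$ and $\eta\in(0,1]$. Let $\Pi$ be $\lambda$-smooth, and let $\mathcal A$ be $(\alpha,0,\beta)$-GDP with respect to $\Pi$. There is an algorithm $\mathcal B$ with the following guarantees.*

- **(privacy)** *$\mathcal B$ is $(2\alpha+2\lambda+\eta)$-differentially private on all of $\mathcal T$.*
- **(utility)** *$\mathrm{dist}_\Pi(\mathcal A,\mathcal B)\le401\,e^{2\alpha+5\lambda}\,\beta/\eta$.*

### 3.1 Privacy from a Small Vertex Violation Score

Suppose we erase the output probabilities on $W$. All remaining violations are then charged to $W$, but their total over the outputs can be much larger than $\beta$. The reason is that one point of $W$ may have many neighbors, each favoring different outputs. The first lemma removes this effect by deleting a little more mass.

**Lemma 3.2 (Pruning).** *Let $\mathcal T=\mathbb Z_q^d$, let $W\subseteq\mathcal T$, and let $\Pi$ be a $\lambda$-log-Lipschitz probability mass function. Let $(g_o)_{o\in\Gamma}$ be nonnegative functions that vanish on $W$ and satisfy $\sum_og_o\le\Pi$. Suppose $a\ge0$ and $g_o(x)\le e^ag_o(y)$ for all $o$ and all $x\sim y$ outside $W$. Then there are functions $0\le h_o\le g_o$ with*
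$$\sum_o\Big(\|g_o-h_o\|+\sum_{w\in W}\max_{x\sim w}h_o(x)\Big)\ \le\ 80\,e^{2a+3\lambda}\,\Pi(W).$$

The second lemma repairs a single function.

**Lemma 3.3 (Vertex inequality).** *Let $\mathcal T=\mathbb Z_q^d$, $a\ge0$ and $s>0$. For every $h:\mathcal T\to[0,\infty)$ there is an $(a+s)$-log-Lipschitz function $u$ with*
$$\|u-h\|\ \le\ \frac2s\,VS_a(h).$$

When $\mathcal T=\mathbb Z_q^d$ and $\Pi$ is $\lambda$-log-Lipschitz, the repair proceeds as follows, with $a=\alpha+\lambda$.

> **Algorithm 1: Repair of a GDP algorithm**
>
> 1. For each $o$, let $g_o=\Pi\cdot\mathcal A_o$ outside $W$ and $g_o=0$ on $W$.
> 2. Obtain $(h_o)$ from $(g_o)$ by Lemma 3.2.
> 3. Obtain $u_o$ from each $h_o$ by Lemma 3.3 with $s=\eta/2$.
> 4. Let $Z=\sum_ou_o$ and $\mathcal B_o=u_o/Z$. If $Z\equiv0$, let $\mathcal B$ be constant.

#### 3.1.1 Proof of Theorem 3.1

**Claim 3.4 (Reduction).** *It suffices to treat the case where $\mathcal T=\mathbb Z_q^d$ and $\Pi$ is $\lambda$-log-Lipschitz.*

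*Proof.* Write $\Pi=\phi\cdot\Pi_0$. Suppose first that all marginal probabilities of $\Pi_0$ are positive multiples of $1/q$. Choose maps $\mathbb Z_q\to\mathcal X_i$ that push the uniform distribution to these marginals. Their product $\pi$ is a lift. The lifted distribution is $q^{-d}(\phi\circ\pi)$, which is $\lambda$-log-Lipschitz. Now apply Claim 2.6.

In general, approximate $\Pi_0$ by such distributions and renormalize $\phi$. For fixed $\mathcal A$, $W$ and $b$, both $\Pi(W)$ and $\mathrm{dist}_\Pi(\mathcal A,\mathrm{DP}_b)$ are continuous in $\Pi$. So the bound, with $\Pi(W)$ in place of $\beta$, passes to the limit. ∎

**Claim 3.5 (Privacy and distance).** *For any nonnegative functions $h_o$, Steps 3 and 4 produce a $(2a+\eta)$-DP algorithm $\mathcal B$ with*
$$\mathrm{dist}_\Pi(\mathcal A,\mathcal B)\le\sum_o\|\Pi\mathcal A_o-h_o\|+\frac4\eta\sum_oVS_a(h_o).$$

*Proof.* Each $u_o$ is $(a+\eta/2)$-log-Lipschitz, and hence so is $Z$. This gives the privacy bound.

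If $Z>0$, then at every point
$$\sum_o|\Pi\mathcal B_o-u_o|=|\Pi-Z|\le\sum_o|\Pi\mathcal A_o-u_o|.$$
By the triangle inequality, $\mathrm{dist}_\Pi(\mathcal A,\mathcal B)\le\sum_o\|\Pi\mathcal A_o-u_o\|$. This also holds if $Z\equiv0$, since the right side is then $1$. Finally, $\|u_o-h_o\|\le\frac4\eta VS_a(h_o)$ by Lemma 3.3. ∎

*Proof of Theorem 3.1.* The functions $g_o$ of Step 1 satisfy the hypotheses of Lemma 3.2. The bound in that lemma is at most $\Delta=80e^{2\alpha+5\lambda}\beta$.

If $x\notin W$ and $y\sim x$, then $e^{-a}h_o(y)\le e^{-a}g_o(y)\le g_o(x)$. So $x$ contributes at most $g_o(x)-h_o(x)$ to $VS_a(h_o)$. A point $w\in W$ contributes at most $\max_{x\sim w}h_o(x)$. Hence $\sum_oVS_a(h_o)\le\Delta$.

Also $\sum_o\|\Pi\mathcal A_o-h_o\|\le\beta+\Delta$. By Claim 3.5, $\mathcal B$ has the required privacy and
$$\mathrm{dist}_\Pi(\mathcal A,\mathcal B)\le\beta+\Delta+\frac{4\Delta}{\eta}\le401\,e^{2\alpha+5\lambda}\,\frac\beta\eta.\qquad∎$$

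### 3.2 Applications to Testing and Stability

As in [DJT12], suppose that we can sample from $\Pi$ and query individual probabilities $\mathcal A_o(x)$. Suppose also that we can execute $\mathcal A$.

> **Algorithm 2: Tester for pure privacy**
>
> Repeat $\lceil\frac5{\eta\epsilon}\ln\frac1\omega\rceil$ times:
>
> 1. Draw $x$ from $\Pi$ and execute $\mathcal A(x)$ to obtain $o$.
> 2. If $\mathcal A_o(x)>e^\alpha\mathcal A_o(y)$ for some $y\sim x$, output **NO**.
>
> If no round rejects, output **YES**.

**Corollary 3.6.** *Let $\Pi$ be $\lambda$-smooth and $\eta,\epsilon,\omega\in(0,1]$. Algorithm 2 always accepts an $\alpha$-DP algorithm. If $\mathrm{dist}_\Pi(\mathcal A,\mathrm{DP}_{2\alpha+2\lambda+\eta})\ge\epsilon$, it rejects with probability at least $1-\omega$. On $\{0,1\}^d$, each round makes $d+1$ probability queries.*

*Proof.* The first and last statements are immediate. Let $p$ be the probability that one round rejects. It suffices to show that the distance is at most $5p/\eta$. The lift in Claim 3.4 preserves $p$, and $p$ is continuous in $\Pi$, so the same reduction applies.

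Let $h_o(x)=\Pi(x)\mathcal A_o(x)$ if the pair $(x,o)$ passes Step 2, and $h_o(x)=0$ otherwise. Then $e^{-a}h_o(y)\le\Pi(x)\mathcal A_o(x)$ for all $x\sim y$. Hence
$$\sum_oVS_a(h_o)\le\sum_o\|\Pi\mathcal A_o-h_o\|=p,$$
and Claim 3.5 gives distance at most $p+4p/\eta$. ∎

The case $\alpha=0$ of Theorem 3.1 has a consequence that does not mention privacy.

**Corollary 3.7 (From one change to many).** *Let $x$ be drawn from a product distribution. Suppose that with probability at least $1-\beta$, the function $f:\mathcal T\to\Gamma$ is constant on the ball of radius $1$ around $x$. Then for every $r\ge1$ there is a function $f'$ which, with probability $1-O(r\beta)$, equals $f(x)$ on the entire ball of radius $r$ around $x$.*

*Proof.* The function $f$ is $(0,0,\beta)$-GDP. Take $\mathcal B$ from Theorem 3.1 with $\eta=1/(3r)$, and let $f'(y)$ be a most likely output of $\mathcal B(y)$. By Markov's inequality, $\mathcal B_{f(x)}(x)\ge3/4$ with probability $1-O(r\beta)$. In that case $\mathcal B_{f(x)}(y)\ge\frac34e^{-1/3}>\frac12$ whenever $d_H(x,y)\le r$. ∎

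One cannot take $f'=f$. The indicator of a product of two Hamming codes of equal length has $\beta=O(1/d)$, and it is constant on no ball of radius $2$.

## 4 The Lipschitz Property and Vertex Violations

Throughout this section $\mathcal T=\mathbb Z_q^d$. Translations preserve Hamming distance, and
$$u\sim z\sim v\quad\Longrightarrow\quad u\sim u+v-z\sim v.\tag{1}$$

### 4.1 Repair Operator and Proof of Lemma 3.3

For $f\ge0$ define
$$F(f)=VS_a(f)-\frac s2\|f\|.$$

**Definition 4.1 (Repair operator).** Given $h\ge0$, let $f^*$ minimize the continuous function $F$ over the compact set $\{f:0\le f\le h\}$. The *repair* of $h$ is
$$u(x)=\max_y\ e^{-(a+s)d_H(x,y)}f^*(y).$$

Clearly $u\ge f^*$, and $u$ is $(a+s)$-log-Lipschitz by the triangle inequality. Passing to $f^*$ discards the parts of $h$ whose neighborhoods grow quickly. The next claim adapts the argument of [Pet12] from sets to functions.

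**Claim 4.2.** $F(u)\le F(f^*)$.

*Proof.* Let $Tf(x)=\max\{f(x),\,e^{-a}\max_{y\sim x}f(y)\}$. Then $VS_a(f)=\|Tf\|-\|f\|$, and so $F(f)=\|Tf\|-(1+s/2)\|f\|$.

Write $\vee$ and $\wedge$ for pointwise maximum and minimum. We have $T(f\vee f')=Tf\vee Tf'$ and $T(f\wedge f')\le Tf\wedge Tf'$. Also $\|f\vee f'\|+\|f\wedge f'\|=\|f\|+\|f'\|$ for nonnegative functions. Therefore
$$F(f\vee f')+F(f\wedge f')\le F(f)+F(f').\tag{2}$$

For $c\in\mathcal T$ let $f_c(x)=e^{-(a+s)d_H(0,c)}f^*(x+c)$. Then $f_0=f^*$ and $u=\bigvee_cf_c$. The function $f^*$ minimizes $F$ over $\{0\le f\le f^*\}$, and $F$ is translation invariant and positively homogeneous. So $f_c$ minimizes $F$ over $\{0\le f\le f_c\}$. By (2), every $f\ge0$ satisfies
$$F(f\vee f_c)\le F(f)+F(f_c)-F(f\wedge f_c)\le F(f).$$
Start from $f^*$ and take the maximum with each $f_c$ in turn. The value of $F$ never increases, and the final function is $u$. ∎

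**Claim 4.3.** $VS_a(u)\ge s\,\|u-f^*\|$.

*Proof.* If $u(x)>f^*(x)$, the maximum defining $u(x)$ is attained at some $y\ne x$. Let $x'$ be a neighbor of $x$ that is one step closer to $y$. Then $u(x')\ge e^{a+s}u(x)$. So $x$ contributes at least $(e^s-1)u(x)\ge s\,(u(x)-f^*(x))$ to $VS_a(u)$. ∎

*Proof of Lemma 3.3.* Since $u\ge f^*$, Claim 4.2 reads $VS_a(u)-\frac s2\|u-f^*\|\le VS_a(f^*)$. With Claim 4.3 this gives
$$\frac s2\|u-f^*\|\le VS_a(f^*).$$
Since $f^*\le h$, the inequality $F(f^*)\le F(h)$ reads
$$VS_a(f^*)+\frac s2\|h-f^*\|\le VS_a(h).$$
Together these give $\frac s2\big(\|u-f^*\|+\|h-f^*\|\big)\le VS_a(h)$, and the triangle inequality finishes the proof. ∎

### 4.2 Matchings and Proof of Lemma 3.2

We need the two-step case of Plünnecke's separator lemma. It is known [Plü70, Pet11], and we include a proof for completeness.

**Lemma 4.4 (Plünnecke).** *Let $U,V\subseteq\mathcal T$, and let $M$ be the set of points $z$ with $u\sim z\sim v$ for some $u\in U$ and $v\in V$. Suppose there are distinct $u_1,\dots,u_n\in U$ and distinct $v_1,\dots,v_n\in V$ with $d_H(u_i,v_i)\le2$ for all $i$. Then $|M|\ge n$.*

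*Proof.* Take disjoint copies of $U,M,V$ as three layers. A *path* is a triple $u\sim z\sim v$ with one point from each layer, and a *separator* is a set that meets every path. Among the separators of minimum size, choose one, $C$, with the fewest points in $M$. Since $M$ is a separator, $|C|\le|M|$. If $C$ avoids $M$, then it contains $u_i$ or $v_i$ for each $i$, and we are done.

Suppose instead that $M'=C\cap M$ is nonempty. Call a path *open* if neither endpoint lies in $C$. The midpoint of every open path lies in $M'$. Let $U'$ and $V'$ be the sets of endpoints of open paths. From now on, degrees and edge counts refer to the layered graph induced on $U',M',V'$.

Replacing any $Y\subseteq M'$ by its neighbors in $U'$ turns $C$ into another separator, and the same holds for its neighbors in $V'$. By minimality and Hall's theorem, there are matchings $\varphi:M'\to U'$ and $\psi:M'\to V'$. Taking $Y=M'$, the choice of $C$ gives $|U'|>|M'|$. So $\varphi$ misses a point of $U'$, and that point has positive degree.

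Let $z\in M'$ and $u=\varphi(z)$. By (1), each neighbor $v\in V'$ of $z$ gives an open path through $u+v-z$. These midpoints are distinct neighbors of $u$ in $M'$. So $\deg\varphi(z)$ is at least the number of neighbors of $z$ in $V'$. Symmetrically, $\deg\psi(z)$ is at least the number of neighbors of $z$ in $U'$. Counting edges,
$$e(U',M')>\sum_{z\in M'}\deg\varphi(z)\ge e(M',V')\ge\sum_{z\in M'}\deg\psi(z)\ge e(U',M'),$$
a contradiction. ∎

Now assume the hypotheses of Lemma 3.2. For $t>0$, the level set $U_{o,t}=\{x:g_o(x)>t\}$ is disjoint from $W$. For $W'\subseteq W$, let $\nu(U_{o,t},W')$ be the size of a maximum matching between these two sets in the Hamming graph, and put
$$L(W')=\sum_o\int_0^\infty\nu(U_{o,t},W')\,dt.$$
All matchings and vertex covers below are chosen to depend on $t$ only through $U_{o,t}$, so they are piecewise constant in $t$.

The next claim limits how heavily the different outputs can reuse $W$. If many outputs use the same points of $W$, we find many disjoint pairs at distance two all of whose midpoints lie in $W$. Lemma 4.4 then forces $W$ to be large.

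**Claim 4.5.** *For $p>0$ let $W_p=\{w\in W:p\le\Pi(w)<2p\}$ and $W_p^*=\{w\in W:\Pi(w)\ge e^{-2\lambda}p\}$. Then*
$$L(W_p)\le40\,e^{2a+\lambda}\,p\,|W_p^*|.$$

*Proof.* Let $\tau=4e^{2a+\lambda}p$. Every $x$ adjacent to $W_p$ satisfies
$$\sum_oe^{2a}g_o(x)\le e^{2a}\,\Pi(x)\le2e^{2a+\lambda}p=\tau/2.\tag{3}$$
In particular, $\nu(U_{o,t},W_p)=0$ for $t\ge\tau$.

Draw thresholds $t_o$ independently and uniformly from $(0,\tau)$. For each $o$, take a maximum matching between $U_{o,t_o}$ and $W_p$, and give its edges the label $o$. The expected number of labeled edges is $L(W_p)/\tau$. For an edge $(x,w)$ with $w\in W_p$, call $x$ its *outer endpoint*.

Call an edge with label $o$ and outer endpoint $x$ *clean* if $e^{2a}g_{o'}(x)\le t_{o'}$ for every $o'\ne o$. Conditional on $t_o$, a union bound and (3) show that each edge with label $o$ is clean with probability at least $1/2$. We can therefore fix thresholds for which the number $N$ of clean edges satisfies
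$$N\ge\frac{L(W_p)}{2\tau}.$$

Consider two clean edges with different labels $o,o'$ and outer endpoints $x,y$ respectively. Then
$$g_o(x)>t_o\ge e^{2a}g_o(y).\tag{4}$$
Hence $x\ne y$. Moreover, every $z$ with $x\sim z\sim y$ lies in $W$: otherwise the hypothesis on $g_o$, applied twice, would contradict (4). Edges with the same label form a matching. So all clean edges have distinct outer endpoints, and clean edges at the same point of $W_p$ have distinct labels.

At each $w\in W_p$, group the clean edges into disjoint couples, leaving at most one over. This gives at least $(N-|W_p|)/2$ couples. Color the labels red and blue so that at least half of the couples contain both colors; a random coloring achieves this in expectation.

Let $U$ and $V$ be the sets of outer endpoints of red and blue clean edges. The two-colored couples give disjoint pairs in $U\times V$ at distance at most $2$. Every point of the set $M$ of Lemma 4.4 lies in $W$ and is within distance $2$ of $W_p$, so $M\subseteq W_p^*$. The lemma gives
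$$\frac{N-|W_p|}4\le|W_p^*|.$$
Since $W_p\subseteq W_p^*$, we get $N\le5|W_p^*|$, and hence $L(W_p)\le10\,\tau\,|W_p^*|$. ∎

*Proof of Lemma 3.2.* The sets $W_{2^j}$, for $j\in\mathbb Z$, partition $W$. By Claim 4.5,
$$L(W)\le\sum_jL(W_{2^j})\le40e^{2a+\lambda}\sum_{w\in W}\ \sum_{j:\,2^j\le e^{2\lambda}\Pi(w)}2^j\le80e^{2a+3\lambda}\,\Pi(W).$$

By König's theorem, the bipartite graph between $U_{o,t}$ and $W$ has a vertex cover $C_{o,t}$ of size $\nu(U_{o,t},W)$. Define
$$h_o(x)=\int_0^\infty\mathbf 1[x\in U_{o,t}\setminus C_{o,t}]\,dt.$$
Then $0\le h_o\le g_o$ and $\|g_o-h_o\|=\int_0^\infty|C_{o,t}\cap U_{o,t}|\,dt$.

Let $w\in W$ and $x\sim w$. Whenever $x\in U_{o,t}\setminus C_{o,t}$, the cover must contain $w$. Thus $\max_{x\sim w}h_o(x)\le\int_0^\infty\mathbf 1[w\in C_{o,t}]\,dt$. The left side of the lemma is therefore at most $\sum_o\int_0^\infty|C_{o,t}|\,dt=L(W)$. ∎

## 5 Optimality of the Repair

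In this section $\Pi$ is always uniform.

### 5.1 The Factor Two

**Theorem 5.1.** *Let $\alpha>0$, $0\le\theta<2$ and $\epsilon>0$. There is $c>0$ such that, for infinitely many $d$, some algorithm $\mathcal A$ on $d$ records is $(\alpha,0,e^{-cd})$-GDP and satisfies*
$$\mathrm{dist}_\Pi(\mathcal A,\mathrm{DP}_{\theta\alpha})\ge1-\epsilon.$$
*The same holds on $\{0,1\}^d$ with $d^{-c}$ in place of $e^{-cd}$.*

We use an exponential mechanism whose normalizer is nearly constant on typical data. Let $\xi=(2-\theta)\alpha/7$ and $a=\alpha-2\xi>0$. Choose a power of two $q$ so large that
$$\zeta:=\Big(1+\frac{e^a-1}q\Big)^2\le e^\xi.$$
A *block* is a $k\times k$ matrix $x$ over $\mathbb F_q$, with $k\ge2$, whose rows are records. For $j\in[k]$ define the score
$$f_j(x)=\mathbf 1[x_{jj}=0]+\mathbf 1\Big[\sum_{i\ne j}x_{ij}=0\Big].$$
Each row affects at most one of the two terms, so $f_j$ has sensitivity $1$. Let $\mathcal A^0(x)$ output $j$ with probability $e^{af_j(x)}/Z(x)$, where $Z(x)=\sum_je^{af_j(x)}$.

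The algorithm $\mathcal A$ runs $\mathcal A^0$ independently on $m$ blocks $x^1,\dots,x^m$, so $d=mk$. An output $o\in[k]^m$ *succeeds* on block $t$ if $f_{o_t}(x^t)=2$. Put $s_0=e^{\theta\alpha}/q^2$ and $s_1=e^{\xi/2}s_0$.

**Claim 5.2.** *There is $c_1>0$, independent of $k$ and $m$, such that $\mathcal A$ is $(\alpha,0,2me^{-c_1k})$-GDP. For large $k$, it succeeds on each block independently with probability at least $s_1$.*

*Proof.* The scores of a block depend on different columns. So the variables $e^{af_j}$ are independent, lie in $[1,e^{2a}]$, and have mean $\zeta$. Let $W_0$ be the set of blocks with $Z\notin[e^{-\xi}\zeta k,\ e^\xi\zeta k]$. By Hoeffding's inequality, $\Pr[W_0]\le2e^{-c_1k}$.

On neighboring blocks outside $W_0$, the output probabilities of $\mathcal A^0$ differ by a factor at most $e^{a+2\xi}=e^\alpha$. Take $W$ to be the set of inputs with some block in $W_0$.

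The success probability on one block is at least
$$\sum_j\Pr[f_j=2,\ x\notin W_0]\,\frac{e^{2a}}{e^\xi\zeta k}\ \ge\ \big(q^{-2}-2e^{-c_1k}\big)\,e^{\theta\alpha+\xi},$$
because $2a-2\xi=\theta\alpha+\xi$. This exceeds $s_1$ for large $k$. ∎

**Claim 5.3.** *For every $\theta\alpha$-DP algorithm $\mathcal B$ and every $I\subseteq[m]$, the probability that $\mathcal B$ succeeds on all blocks in $I$ is at most $s_0^{|I|}$.*

*Proof.* Let $H$ be the set of blocks with $\sum_{i\ne l}x_{il}=0$ for every column $l$. Fix $j$, and compare a uniform block from $H$ with a uniform block conditioned on $f_j=2$. In both cases, the rows other than $j$ are uniform subject to the single constraint $\sum_{i\ne j}x_{ij}=0$. Indeed, the constraint of $H$ on a column $l\ne j$ merely determines the entry $x_{jl}$. So the two blocks can be coupled to differ only in row $j$.

Let $w$ have independent blocks, uniform on $H$ for $t\in I$ and uniform otherwise. Fix $o\in[k]^m$, and let $E_o$ be the event, of probability $q^{-2|I|}$, that $o$ succeeds on all blocks in $I$. Conditional on $E_o$, the input $x$ can be coupled with $w$ so that $d_H(x,w)\le|I|$. The law of $w$ does not depend on $o$. Hence the probability in question is
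$$\sum_oq^{-2|I|}\,\mathbb E[\mathcal B_o(x)\mid E_o]\le q^{-2|I|}e^{\theta\alpha|I|}\sum_o\mathbb E[\mathcal B_o(w)]=s_0^{|I|}.\qquad∎$$

*Proof of Theorem 5.1.* Let $J$ be the number of successful blocks. Under a $\theta\alpha$-DP algorithm, Claim 5.3 gives, for every $z\ge0$,
$$\mathbb E\,e^{zJ}\le\sum_{I\subseteq[m]}(e^z-1)^{|I|}s_0^{|I|}=\big(1+(e^z-1)s_0\big)^m.$$
The right side is the moment generating function of a binomial variable with parameters $m$ and $s_0$. By the Chernoff–Hoeffding bound, the event $J\ge m(s_0+s_1)/2$ has probability at most $\delta=e^{-m(s_1-s_0)^2/2}$. Under $\mathcal A$, the same event has probability at least $1-\delta$ by Claim 5.2. Fix $m$ so that $2\delta\le\epsilon$, and let $k$ grow. This proves the first statement.

For the hypercube, represent each record by $q^k-1$ bits indexed by the nonzero vectors of $\mathbb F_q^k$. Decode the record as the sum of the indices whose bits equal $1$. Flipping one bit changes one record. Since the field has characteristic two, flipping the bit indexed by $v-v'$ is a bijection between the representations of $v$ and those of $v'$. So decoding is a lift, and the lifted distribution is uniform. Claim 2.6 transfers the example to dimension $d=mk(q^k-1)$. For a suitable $c>0$ and large $k$, we have $2me^{-c_1k}\le d^{-c}$. ∎

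### 5.2 The Rate

**Theorem 5.4.** *For large odd $d$, majority on $\{0,1\}^d$ is $(0,0,\beta)$-GDP with $\beta=\Theta(1/\sqrt d)$. For every $b\in[\beta,3]$, its distance from $\mathrm{DP}_b$ is $\Omega(\beta/b)$.*

Taking $b=2\alpha+\eta$ shows that Theorem 3.1 is tight up to a constant for product distributions when $\max(\alpha,\beta)\le\eta\le1$.

*Proof.* Let $W$ be the layer of Hamming weight $(d-1)/2$, and let $\beta$ be its mass. For $0\le i\le1/b$, the layers of weights $(d-1)/2-i$ and $(d+1)/2+i$ have equal mass. This mass is $\Omega(\beta)$, since $i=O(\sqrt d)$. The containment graph between the two layers is regular, so it has a perfect matching, whose pairs are at distance $2i+1$.

Let $x,y$ be a matched pair, and let $p_x,p_y$ be the probabilities that a $b$-DP algorithm errs on them. Privacy gives $1-p_y\le e^{b(2i+1)}p_x\le e^5p_x$, so $p_x+p_y\ge e^{-5}$. Sum over the matched pairs and over the at least $1/b$ values of $i$. ∎

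### 5.3 Exact Agreement

**Theorem 5.5.** *For all $\alpha,\theta>0$ and $\beta\in(0,1)$, there is an $(\alpha,0,\beta)$-GDP algorithm $\mathcal A$ on some hypercube with the following property. Every $\theta\alpha$-DP algorithm has a different output distribution from $\mathcal A$ on at least a $(1-\beta)/2$ fraction of the data sets.*

**Claim 5.6.** *For every integer $\ell\ge1$ and every $\beta\in(0,1)$, there are $d$, a set $W\subseteq\{0,1\}^d$ of density at most $\beta$, and a partition of the complement of $W$ into pairs at Hamming distance $2$, such that every path that joins a pair and avoids $W$ has length at least $2\ell$.*

*Proof.* For $\ell=1$ take $d=2$, $W=\emptyset$ and the two antipodal pairs.

To pass from $\ell$ to $\ell+1$, choose $k$ with $2^{-k}\le\beta/2$, and let $m=2^k-1$. Take the construction for $\ell$ and density $\beta/(2m)$, with exceptional set $W'$. A new data set consists of $m$ blocks $x^b$ from that cube, indexed by the nonzero $b\in\mathbb F_2^k$. Let $\sigma(x)$ be the sum of the indices of the blocks of odd weight; it is uniform on $\mathbb F_2^k$. Put $x$ in $W$ if $\sigma(x)=0$ or some block lies in $W'$. Then $W$ has density at most $\beta$.

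For $x\notin W$, let $b=\sigma(x)$, and obtain the partner of $x$ by replacing $x^b$ with its partner. This preserves $\sigma$, so it defines a pairing of the complement of $W$.

A path that joins the pair and avoids $W$ makes at least $2\ell$ steps in block $b$, by induction. Its first step cannot be in block $b$, since that would make $\sigma$ zero. So it flips a bit in another block and later flips it back. Its length is at least $2\ell+2$. ∎

*Proof of Theorem 5.5.* Apply the claim with $\ell>2\theta$. Let $\Gamma$ be the complement of $W$, and let $D$ be the path distance in the graph induced on $\Gamma$, truncated at $2\ell$. For $x\notin W$, let $\mathcal A_o(x)$ be proportional to $e^{-\alpha D(x,o)/2}$. Define $\mathcal A$ arbitrarily on $W$. Along an edge outside $W$, the weights and their sum each change by a factor at most $e^{\alpha/2}$. So $\mathcal A$ is $(\alpha,0,\beta)$-GDP.

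Every pair $\{x,y\}$ of the partition satisfies
$$\frac{\mathcal A_x(x)\,\mathcal A_y(y)}{\mathcal A_x(y)\,\mathcal A_y(x)}=e^{2\alpha\ell}>e^{4\theta\alpha}.$$
Since $d_H(x,y)=2$, no $\theta\alpha$-DP algorithm agrees with $\mathcal A$ on both $x$ and $y$. ∎

## 6 Discussions and Open Problems

**Privacy:** Theorem 3.1 has no dimension-free analogue for $\gamma>0$. Publishing each of $d$ uniform bits independently with probability $\gamma$ is $(0,\gamma,0)$-GDP. Given the output of a $b$-DP algorithm, however, a guess for $k$ specified bits is correct with probability at most $(1+e^{-b})^{-k}$. For fixed $b$ and $\gamma$, the distance to $\mathrm{DP}_b$ therefore tends to $1$ as $d$ grows.

Our repair depends on $\Pi$ and uses the full table of output probabilities, so it is not an efficient transformation. It would be useful to know when $\mathcal B(x)$ can be sampled using few queries near $x$. We also do not know whether, for fixed $\alpha>0$, privacy exactly $2\alpha$ can be achieved at distance $O(\beta)$.

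**Lipschitz Repair:** Some assumption on the distribution is necessary. Under the uniform distribution on strings of even weight, every algorithm is $(0,0,0)$-GDP, including the one that publishes its input. Smoothness excludes this example at an additive cost of $2\lambda$ in privacy. It remains open which correlated distributions admit a vertex inequality like Lemma 3.3 without this cost.
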